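# Distributed Coordinate Descent Has Power-Law Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the iteration complexity of Hydra, the distributed coordinate descent method of Richtárik and Takáč, depends on the failure probability $\rho$. Without strong convexity the dependence is polynomial: on one fixed LASSO problem, the recommended stepsize needs $\rho^{-\Omega(1)}$ iterations. The worst-case dependence is $\rho^{-1/r}$ with $r$ of order $\beta\log(e\beta/\lambda)$. Here $\beta$ is the stepsize parameter, and $\lambda$ is the spectral norm of the data times the fraction of coordinates updated per iteration. We find the exact leading constant of $r$ as $\beta\to\infty$. For ill-conditioned strongly convex problems, the coefficient of $\log(1/\rho)$ in the known bound can be reduced by a factor of order $r$, and by no more. The partition of the data, which has little effect on the known bounds, can decide whether the tails are heavy. The upper bounds rest on a sharp, dimension-free extension of the expected separable overapproximation to all moments.

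## 1 Introduction

Guarantees for randomized coordinate descent usually say that after $T$ iterations the error is at most $\epsilon$, except with probability $\rho$. For serial methods $T$ grows like $\log(1/\rho)$ (Nesterov, 2012; Richtárik & Takáč, 2014), so confidence is commonly regarded as nearly free. These methods never increase the objective.

Parallel methods give up this property (Bradley et al., 2011; Richtárik & Takáč, 2016). Their speedup comes from stepsizes that are safe on average, and an unlucky set of correlated coordinates may overshoot. The same is true of the distributed method Hydra (Richtárik & Takáč, 2013). Its authors prove a bound proportional to $\log(1/(\epsilon\rho))$ for strongly convex problems. They remark that a similar result, of order $1/\epsilon$, holds without strong convexity, and leave its dependence on $\rho$ unspecified.

For the unmodified method on general convex problems, however, the best bound we know is of order $1/(\epsilon\rho)$ (Tappenden et al., 2018). It comes from Markov's inequality, and it leaves open whether the truth is logarithmic or polynomial in $1/\rho$.

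**Power-law tails.** We show that the truth is polynomial, and we identify the exponent. A short run of overshoots throws the iterate exponentially far from the solution. Part of the displacement lies in directions along which the loss is flat, and the method returns from there slowly. The rare burst therefore remains visible long after it has ended.

**The main insight.** Suppose that each node updates $\tau$ of its $s$ coordinates. Let $\sigma$ and $\sigma'$ be the spectral and partition-induced norms of the data. Two combinations of these numbers govern the tails.

1. The *peak load* $\nu=\min\{\sigma,\tau\sigma'\}$ decides whether power laws occur. They can occur if $\beta<\nu/2$, and they cannot if $\beta>\nu/2$.
2. The *mean load* $\lambda=\tau\sigma/s$ decides the exponent. For every data matrix, the interference among the sampled coordinates has moments no larger than those of $1+\mathrm{Poisson}(\lambda)$. This gives an exponent of order $\beta\log(e\beta/\lambda)$, which a group of duplicated features attains.

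**Outline.** Sections 2 and 3 describe the problem and the method. Section 4 contains the upper and lower bounds. In Section 5 we draw consequences and compare with earlier work, and Section 6 lists what remains open. Four lemmas are proved in the appendix.

## 2 The problem

We minimize $L(x)=f(x)+R(x)$ over $\mathbb R^d$. We assume that a minimizer $x_*$ exists and write $L^*=L(x_*)$. Norms without a subscript are Euclidean.

**Loss function $f$.** The loss is convex and differentiable, and for some matrix $A$ with columns $a_1,\dots,a_d$,

$$f(x+h)\le f(x)+f'(x)^Th+\tfrac12\|Ah\|^2\qquad\text{for all }x,h. \tag{1}$$

Hydra is invariant under rescaling of the coordinates, so we take $\|a_i\|=1$. We put $Q=A^TA$ and allow $Q$ to be singular.

**Regularizer $R$.** We assume $R(x)=\sum_iR_i(x^i)$, where each $R_i$ is proper, closed and convex. The strong convexity parameters of $f$ and $R$ are $\mu_f,\mu_R\ge0$.

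## 3 The method

The coordinates are split among $c$ nodes, each of which owns $s=d/c$ of them. Put $p=\tau/s$.

> **Hydra.** Start from $x_0\in\operatorname{dom}R$. In iteration $k$:
>
> 1. Every node independently picks a uniformly random set of $\tau$ of its coordinates. Let $S$ be the union of these sets.
> 2. For $i\in S$, compute $h^i=\arg\min_t\{f_i'(x_k)t+\frac\beta2t^2+R_i(x_k^i+t)\}$.
> 3. Set $x_{k+1}=x_k+h^S$, where $h^S=\sum_{i\in S}h^ie_i$.

**Choice of $\beta$.** Let $\sigma$ be the largest eigenvalue of $Q$. Let $\sigma'$ be the least number with $Q\preceq\sigma'B^Q$, where $B^Q$ is the block diagonal part of $Q$ induced by the partition. Throughout, we assume $\beta\ge\beta^*$, where $s_1=\max\{1,s-1\}$ and

$$\beta^*=1+\frac{(\tau-1)(\sigma-1)}{s_1}+\Big(\frac\tau s-\frac{\tau-1}{s_1}\Big)\frac{\sigma'-1}{\sigma'}\,\sigma. \tag{2}$$

**Known guarantees.** Write

$$F_k=L(x_k)-L^*,\qquad U_k=\tfrac\beta2\|x_k-x_*\|^2,\qquad \chi=\frac{\mu_f+\mu_R}{\beta+\mu_R}\in[0,1].$$

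Richtárik & Takáč (2013, Lemma 4) prove the expected separable overapproximation (ESO)

$$\mathbf E\|Ah^S\|^2\le p\beta^*\|h\|^2\qquad\text{for all }h. \tag{3}$$

Their Theorem 5 says that if $\chi>0$ and $0<\epsilon<F_0$, then $\mathbf P(F_T>\epsilon)\le\rho$ whenever

$$T\ge\frac1{p\chi}\Big(\log\frac{F_0}\epsilon+\log\frac1\rho\Big). \tag{4}$$

Neither proof uses the definiteness of $Q$. Tappenden et al. (2018, Lemma 6 and Theorem 3) show that under an ESO the sequence $U_k+F_k$ is a supermartingale, and that

$$\mathbf EF_T\le\frac{U_0+F_0}{1+pT}. \tag{5}$$

## 4 Tail analysis

*Notation.* We write $a\asymp b$ if $a/b$ lies between two positive absolute constants. The variable $N_\lambda$ is Poisson with mean $\lambda$. Its upper-tail rate function is $I(z)=z\log(z/\lambda)-z+\lambda$ for $z\ge\lambda$, and $I(z)=0$ for $z<\lambda$.

### 4.1 Four quantities: $\lambda,\nu,\Lambda,r^\circ$

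Define

$$\lambda=p\sigma,\qquad\nu=\min\{\sigma,\tau\sigma'\},\qquad\Lambda=\beta\log\frac{e\beta}\lambda. \tag{6}$$

Formula (2) gives $1\le\beta^*\le1+\lambda$. Inequality (3) and Jensen's inequality give $\beta^*\ge\lambda$. In particular, $\Lambda\ge\beta\ge1$. All our upper bounds remain valid, with the same proofs, if $\lambda$ is any number in $[p\sigma,\beta]$.

The fourth quantity is

$$r^\circ=\inf_{t>2\beta}\frac{I(t-1)}{2\log(t/\beta-1)}. \tag{7}$$

To interpret it, suppose that $t$ copies of one feature are updated together. This multiplies the loss by $(t/\beta-1)^2$, while the chance that a sampled copy has $t-1$ companions is about $e^{-I(t-1)}$. Thus $r^\circ$ is the first moment order at which the damage from some collision outweighs its rarity.

### 4.2 Separable approximation of all orders

We first recall the comparison of Hoeffding (1963) between sampling with and without replacement. Let every node draw $\tau$ of its coordinates independently and uniformly, and let $w_i$ count the draws of coordinate $i$. Then

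$$\mathbf E\,\phi(\mathbf 1_S)\le\mathbf E\,\phi(w)\qquad\text{for every convex }\phi:\mathbb R^d_+\to\mathbb R. \tag{8}$$

Indeed, extend the set drawn by each node uniformly at random to a set of size $\tau$. The union has the law of $S$, and by symmetry $\mathbf E[w\mid S]=\mathbf 1_S$. Now apply Jensen's inequality.

**Lemma 1.** *For every $h\in\mathbb R^d$ and every integer $k\ge1$, with the convention $0/0=0$,*

$$\mathbf E\left[\|h^S\|^2\left(\frac{\|Ah^S\|^2}{\|h^S\|^2}\right)^{k}\right]\le p\|h\|^2\;\mathbf E(1+N_\lambda)^k. \tag{9}$$

*Proof.* Let $i_1,\dots,i_{c\tau}$ be the independent draws. Put

$$P_j=a_{i_j}a_{i_j}^T,\qquad Y=\sum_jP_j,\qquad g=(h^{i_j})_j,\qquad v=\sum_jh^{i_j}a_{i_j},$$

and let $G$ be the Gram matrix of the drawn columns.

The function $(t,z)\mapsto z^k/t^{k-1}$ is convex for $t>0$, $z\ge0$, and nondecreasing in $z$. Hence $\|\sum_iw_ih^ia_i\|^{2k}/(\sum_iw_i(h^i)^2)^{k-1}$ is convex in $w$. By (8), and then Jensen's inequality in an eigenbasis of $G$, the left side of (9) is at most

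$$\mathbf E\frac{(g^TGg)^k}{\|g\|^{2k-2}}\le\mathbf E\,g^TG^kg=\mathbf E\,v^TY^{k-1}v.$$

We now work in the Hilbert space of vector-valued functions of the draws, with $\langle\psi,\psi'\rangle=\mathbf E\,\psi^T\psi'$. Let $E_j$ average over draw $j$, and let $E_j^\perp$ be the complementary projection. For a set $K$ of draws, let $\mathcal H_K$ be the range of $\prod_{j\in K}E_j^\perp\prod_{j\notin K}E_j$. These subspaces form an orthogonal decomposition. Call $|K|$ the *level* of $\mathcal H_K$.

Multiplication by $P_j$ is an orthogonal projection that commutes with $E_{j'}$ for $j'\ne j$. A function $\psi\in\mathcal H_K$ does not depend on the draws outside $K$. Moreover, $\sum_j\mathbf EP_j=pAA^T$ has norm at most $\lambda$. Therefore

$$\sum_{j\notin K}\|P_j\psi\|^2=\sum_{j\notin K}\langle\psi,P_j\psi\rangle\le\lambda\|\psi\|^2. \tag{10}$$

Split $Y=Y_0+Y_++Y_+^*$, where

$$Y_0=\sum_j(E_jP_jE_j+E_j^\perp P_jE_j^\perp),\qquad Y_+=\sum_jE_j^\perp P_jE_j.$$

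The operator $Y_0$ is positive semidefinite and preserves each $\mathcal H_K$. By (10), its norm on level $q$ is at most $\lambda+q$.

The operator $Y_+$ raises the level by one. If $\psi=\sum_{|K|=q}\psi_K$, then the component of $Y_+\psi$ in $\mathcal H_{K'}$ is $\sum_{j\in K'}E_j^\perp P_j\psi_{K'\setminus\{j\}}$. This sum has $q+1$ terms, so Cauchy–Schwarz and (10) give $\|Y_+\psi\|^2\le(q+1)\lambda\|\psi\|^2$.

Let $\pi(\psi)$ list the norms of the components of $\psi$ at levels $0,1,2,\dots$. We have shown that $\pi(Y\psi)\le J\pi(\psi)$ entrywise, where $J$ is the symmetric tridiagonal matrix with

$$J_{qq}=\lambda+q,\qquad J_{q,q+1}=\sqrt{\lambda(q+1)}.$$

The function $v$ has components only at levels 0 and 1. Its mean is $pAh$, and its variance is at most $p\|h\|^2$. Hence $\pi(v)\le\sqrt p\,\|h\|\,u$ with $u=(\sqrt\lambda,1,0,\dots)$, and

$$\mathbf E\,v^TY^{k-1}v\le p\|h\|^2\,u^TJ^{k-1}u.$$

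By the three-term recurrence of the orthonormal Charlier polynomials, $J$ represents multiplication by $N_\lambda$ in that basis. The vector $u$ represents $N_\lambda/\sqrt\lambda$. So $u^TJ^{k-1}u=\mathbf EN_\lambda^{k+1}/\lambda=\mathbf E(1+N_\lambda)^k$. ∎

For $k=1$, inequality (9) is an ESO with constant $1+\lambda$. The constant is optimal for every $k$. To see this, take $\tau=1$, give each node one copy of the same column, and make the other columns orthogonal to it and to each other. Let $h$ be the indicator of the copies, and let $c,s\to\infty$ with $c/s\to\lambda$.

The decomposition in the proof is that of Efron & Stein (1981). Splitting an operator into raising, lowering and level-preserving parts is a standard device of quantum probability (Hora & Obata, 2007).

The next lemma shows that Poisson moments make overshoots negligible at all orders up to nearly $r^\circ$.

**Lemma 2.** *There is an absolute constant $\Lambda_0$ such that the following holds whenever $\Lambda\ge\Lambda_0$. The number $\bar r=(1-\Lambda^{-1/2})r^\circ$ satisfies $\bar r\ge2$ and $\bar r\asymp\Lambda$. If a random variable $y\ge0$ has $\mathbf Ey^k\le\mathbf E(1+N_\lambda)^k$ for all integers $k\ge1$, then*

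$$\mathbf E\big[\max\{1,y/\beta-1\}^{2\bar r}\,\mathbf 1\{y>3\beta/2\}\big]\le\frac1{100\,\bar r}.$$

For $\Lambda<\Lambda_0$ we set $\bar r=1$. Then $\bar r\asymp\Lambda$ in all cases.

### 4.3 Rates with high confidence

We treat two situations together:

- **(A)** $\Lambda\ge\Lambda_0$ and $1\le r\le\bar r$. Put $\kappa=1/4$.
- **(B)** $\beta>\nu/2$ and $r\ge1$ is arbitrary. Put $\kappa=\min\{1/4,\,1-\nu/(2\beta)\}$.

**Lemma 3.** *Assume (A) or (B). Let $F>0$ and $U$ be the values of $F_k$ and $U_k$ at a given iterate, and let $F_+$ and $U_+$ be their values one iteration later.*

*(a) With $\gamma=\max\{\chi,\ F/(8U+8F)\}$,*

$$\mathbf EF_+^r\le\Big(1-\frac p8\min\{1,\kappa r\gamma\}\Big)F^r.$$

*(b) If $r\ge2$ and $\alpha=\kappa/(500r^2)$, then $\mathbf E(F_++\alpha U_+)^r\le(F+\alpha U)^r$.*

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $1\le r\le\bar r$, $0<\epsilon<F_0$ and $0<\rho<1$. Then $\mathbf P(F_T>\epsilon)\le\rho$ if*

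$$T\ge C\,\frac{U_0+r^2F_0}{p\,\epsilon}\;\rho^{-1/r}, \tag{11}$$

*and also if $\chi>0$ and*

$$T\ge\frac Cp\left[\frac1\chi\log\frac{F_0}\epsilon+\Big(1+\frac1{\chi r}\Big)\log\frac1\rho\right]. \tag{12}$$

*When $\beta>\nu/2$, both statements hold for every $r\ge1$, with $C$ depending only on the number $\kappa$ in (B).*

*Proof.* For $r=1$ the claims follow from (4), (5) and Markov's inequality. So we may assume (A) or (B).

For (12), apply Lemma 3(a) with the exponent $r'=\min\{r,1/\chi\}$. This gives

$$\mathbf P(F_T>\epsilon)\le(F_0/\epsilon)^{r'}\exp(-p\kappa r'\chi T/8),$$

which is at most $\rho$ under (12).

For (11), it suffices to treat $r\ge2$, since the case $r=2$ covers smaller $r$. Let $\phi_k=(\mathbf EF_k^r)^{1/r}$, $V_k=U_k+rF_k$ and $D=U_0+F_0/\alpha$. Since $r\le1/\alpha$, Lemma 3(b) gives $(\mathbf EV_k^r)^{1/r}\le D$. The minimum in Lemma 3(a) is at least $\kappa rF_k/(8V_k)$. By Hölder's inequality,

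$$\phi_{k+1}^r\le\phi_k^r-\frac{p\kappa r}{64}\,\mathbf E\frac{F_k^{r+1}}{V_k}\le\phi_k^r\Big(1-\frac{p\kappa r\phi_k}{64D}\Big).$$

Taking $r$-th roots gives $\phi_{k+1}\le\phi_k(1-p\kappa\phi_k/(64D))$. So $1/\phi_k$ grows by at least $p\kappa/(64D)$ per iteration, and $\phi_T\le64D/(\kappa pT)$. Finally, $\mathbf P(F_T>\epsilon)\le(\phi_T/\epsilon)^r$. ∎

### 4.4 Matching lower bounds

**Duplicated features.** Fix $c,s,\tau$. Choose positive integers $\sigma'\le c$ and $\sigma$ such that $\sigma/\sigma'$ is an integer not exceeding $s$. Form a set $\mathcal C$ by taking $\sigma/\sigma'$ coordinates from each of $\sigma'$ nodes. Let all columns indexed by $\mathcal C$ be equal, and let the other columns be orthogonal to these and to each other. The two norms of this matrix are exactly $\sigma$ and $\sigma'$. Take

$$f(x)=\tfrac12\|Ax\|^2,\qquad R(x)=\eta\|x\|_1\ \text{ (LASSO)}\quad\text{or}\quad R(x)=\tfrac\eta2\|x\|^2\ \text{ (ridge)}.$$

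Both problems have bounded level sets and the unique solution $x_*=0$.

Assume $\beta^*\le\beta<\nu/2$. Number the coordinates so that $1,2\in\mathcal C$, and start from $x_0=e_1$. The count $N=|S\cap\mathcal C|$ has mean $\lambda$ and maximum $\nu$. By (3), $\mathbf EN^2\le\lambda\beta$, and so $\mathbf E(1-N/\beta)^2<1$. Since $\nu>2\beta$, convexity shows that there is a unique $r_+>1$ with

$$\mathbf E\,|1-N/\beta|^{2r_+}=1, \tag{13}$$

and that the expectation exceeds 1 for all larger exponents.

Fix $r>r_+$ and put $\Delta_k=x_k^1-x_k^2$. In Lemma 5, Theorem 6 and their proofs, $C$ and $\eta_0\le1$ denote positive constants that depend only on $c,s,\tau,\sigma,\sigma',\beta,r$.

**Lemma 5.** *Let $0<\eta\le\eta_0$ and $H\ge1$. For either regularizer there is a stopping time $k_1\le C(1+\log H)$ such that, with probability at least $H^{-2r}/C$,*

$$|\Delta_{k_1}|\ge H\qquad\text{and}\qquad\|x_{k_1}\|_1\le C|\Delta_{k_1}|.$$

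**Theorem 6.** *Let $0<\eta\le\eta_0$.*

*(i) For the LASSO problem and every $T\ge1/\eta$,*

$$\mathbf P(F_T>\eta^2T)\ge\mathbf P(\|x_T\|_1>\eta T)\ge(\eta T)^{-2r}/C.$$

*(ii) For the ridge problem, every $\epsilon>0$ and all sufficiently large $T$,*

$$\mathbf P(F_T>\epsilon)\ge\exp(-8rp\chi T).$$

*Proof.* We will choose $H$ so that $k_1\le T$. Condition on the history up to $k_1$, on the event of Lemma 5. Since $U_k+F_k$ is a supermartingale,

$$\mathbf E\Delta_T^2\le4\,\mathbf EU_T\le4(U_{k_1}+F_{k_1})\le C\Delta_{k_1}^2.$$

The Paley–Zygmund inequality therefore gives the implication

$$|\mathbf E\Delta_T|\ge\theta|\Delta_{k_1}|\quad\Longrightarrow\quad\mathbf P(|\Delta_T|>\theta H/2)\ge\theta^2/C. \tag{14}$$

The conditional drift of $\Delta_k$ in one iteration is $p(h^1-h^2)$, and $f_1'=f_2'$ everywhere.

(i) Here $|h^1-h^2|\le2\eta$. Take $H=4\eta T$. Then $k_1\le CH\le T$ if $\eta_0$ is small, and (14) applies with $\theta=1/2$. Multiply by the probability in Lemma 5, and use $F_T\ge\eta\|x_T\|_1\ge\eta|\Delta_T|$.

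(ii) Here $\chi=\eta/(\beta+\eta)$ and $h^1-h^2=-\chi\Delta_k$. So (14) applies with $\theta=(1-p\chi)^T\ge e^{-2p\chi T}$. Take $H=4\sqrt{\epsilon/\eta}/\theta$. If $\eta_0$ is small and $T$ is large, then $H\ge1$ and $k_1\le T$. Since $F_T\ge\eta\Delta_T^2/4$, the probability that $F_T>\epsilon$ is at least $\theta^{2r+2}$ times a positive constant independent of $T$. As $4r+4<8r$, the claim follows. ∎

Part (i) can be read in two ways.

- On a *fixed* LASSO problem with fixed $\epsilon$, Hydra needs $\Omega(\rho^{-1/(2r)})$ iterations. Hence no bound that is polylogarithmic in $1/\rho$ can hold, however its constants depend on the instance.
- Choosing $\eta=\sqrt{\epsilon/T}$ keeps $U_0+F_0$ bounded and gives $\mathbf P(F_T>\epsilon)\ge(\epsilon T)^{-r}/C$ for large $T$. So the worst case needs $\Omega(\epsilon^{-1}\rho^{-1/r})$ iterations, which is the form of (11).

The singularity of $Q$ plays no role. The objective $(1-\zeta)L$ satisfies (1) with the positive definite matrix $(1-\zeta)Q+\zeta\,\mathrm{Id}$, whose norms $\sigma,\sigma'$ are no larger. Its iterates are those of the original problem with parameter $\beta/(1-\zeta)$, and $r_+$ is continuous in $\beta$.

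It remains to compare the exponents $r_+$ and $\bar r$.

**Lemma 7.** *(a) If $\beta^*\le\beta\le\nu/3$, then $r_+\le C\Lambda$ for an absolute constant $C$.*

*(b) Fix $\lambda>0$ and $\beta\ge1+\lambda$. Take $\tau=1$ and $\sigma=\sigma'=c=\lfloor\lambda s\rfloor$. Then $\limsup_{s\to\infty}r_+\le(1+o(1))\,r^\circ$, where $o(1)\to0$ as $\beta\to\infty$, uniformly in $\lambda$.*

For $\beta\ge1+\lambda$, define the *tail index* $r^\star(\beta,\lambda)$ as the supremum of those $r$ for which some constant $C=C(\beta,\lambda,r)$ satisfies

$$\mathbf P(F_T>\epsilon)\le\Big(C\,\frac{U_0+F_0}{pT\epsilon}\Big)^r$$

for all $T$ and $\epsilon$, and for all problems, partitions and values of $\tau$ with $p\sigma\le\lambda$. The earlier bound (5) says that $r^\star\ge1$.

**Theorem 8.** *The tail index satisfies*

$$r^\star(\beta,\lambda)\asymp\beta\log\frac{e\beta}\lambda.$$

*Moreover, $r^\star/r^\circ\to1$ as $\beta\to\infty$, uniformly in $\lambda$. In particular,*

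$$\lim_{\lambda\to\infty}\frac{r^\star(1+\lambda,\lambda)}\lambda=\min_{t>2}\frac{t\log t-t+1}{2\log(t-1)}=0.921\ldots$$

*Proof.* Theorem 4 gives $r^\star\ge\bar r$. Theorem 6(i), with $\eta=T^{-1/2}$ and $T\to\infty$, gives $r^\star\le r_+$ for each of the instances above that has $p\sigma\le\lambda$. Take the instances of Lemma 7(b). For large $s$ they have $\nu\ge3\beta$ and $p\sigma\ge\lambda/2$, so both parts of Lemma 7 apply. This proves the first two claims. For the last, substitute $\beta t$ for $t$ in (7). ∎

## 5 Discussion

### 5.1 Insights into the price of confidence

The table summarizes the worst case for $\beta^*\le\beta\le\nu/3$ and small $\rho$.

| | Earlier upper bound | True order |
|---|---|---|
| Convex: factor due to $\rho$ | $\rho^{-1}$ | $\rho^{-\Theta(1/\Lambda)}$ |
| Strongly convex, small $\chi$: coefficient of $\log(1/\rho)$ | $\dfrac{s}{\tau\chi}$ | $\dfrac{s}{\tau\chi\Lambda}$ |

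**Strong convexity.** For $\mu_R=0$ and $r=\bar r$, the bound (12) has order

$$\frac{s\beta}{\tau\mu_f}\log\frac{F_0}\epsilon+\frac s\tau\Big(1+\frac1{\mu_f\log(e\beta/\lambda)}\Big)\log\frac1\rho.$$

The factor $\beta$ no longer multiplies the confidence term. That term is $O(\frac{s}{\tau\mu_f}\log\frac1\rho)$, so it keeps improving with $\tau$ even when a large $\sigma$ stops the first term from doing so.

Each of the three terms in (12) is needed. Theorem 6(ii) and Lemma 7(a) give the term $\log(1/\rho)/(p\chi\Lambda)$ in the regime of the table. For the other two, take $f=0$, the ridge regularizer and $x_0=e_1$. Then $F_T=(1-\chi)^{2B}F_0$ with $B\sim\mathrm{Binomial}(T,p)$. If $p,\chi,\rho\le1/2$, Markov's inequality for $B$ forces $T\ge\log(F_0/\epsilon)/(8p\chi)$, and the event $B=0$ forces $T\ge\log(1/\rho)/(2p)$.

**The effect of the partition.** For $\tau\ge2$, the partition changes $\beta^*$ by a factor of at most $1+1/(\tau-1)$ (Fercoq et al., 2014). Its effect on the tails is much larger. Take the duplicated features with $c=s=\sigma\ge3\tau+3$ and $\beta=\tau+1$, which is at least $\beta^*$ for every partition.

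- If all copies lie on one node, then $\nu=\tau$. By Theorem 4, $O(\log^2(1/\rho))$ iterations suffice for the LASSO problem.
- If each node holds one copy, then $\nu=c$. The same problem, with the same stepsize, needs $\rho^{-\Omega(1)}$ iterations.

For the ridge problem, the two coefficients of $\log(1/\rho)$ differ by a factor $\Omega(1/\eta)$. This is a further reason to keep correlated features together, as Scherrer et al. (2012) recommend for greedy methods.

**Typical runs on big data.** Place $K$ copies of this LASSO problem on disjoint groups of nodes. The norms $\sigma,\sigma'$ do not change, and the copies evolve independently. With the first partition, a union bound shows that $O(\log^2d)$ iterations bring every coordinate within a fixed tolerance, with probability tending to one. With the second, apply Theorem 6(i) at $T=\lceil K^{1/(2r+1)}\rceil$. With probability tending to one, after $d^{\Omega(1)}$ iterations some coordinate is at distance $d^{\Omega(1)}$ from its optimal value, although all started within distance 1.

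**Search for a safe $\beta$.** Ruling out power laws in the worst case requires $\beta\ge\nu/2$, which can cost almost the whole speedup. For $\tau=1$ and $\sigma=\sigma'=c\le s$, it raises the factor $s\beta/\tau$ from less than $2d/c$ to $d/2$.

If $\rho$ is known in advance, a smaller change suffices. Take $\beta=\max\{\beta^*,\log(e/\rho)\}$ and $r=\min\{\bar r,\log(e/\rho)\}$. Then $\rho^{-1/r}=O(1)$, and (11) becomes

$$T=O\Big(\frac s{\tau\epsilon}\big(\beta\|x_0-x_*\|^2+F_0\log^2(e/\rho)\big)\Big).$$

This guarantee is for a single run and uses no function values.

### 5.2 Comparison with other results

**Parallel coordinate descent.** For $c=1$, Hydra is the method of Richtárik & Takáč (2016) without their monotonicity test, so our bounds apply to that method too. Tappenden et al. (2018) obtain a $\log(1/\rho)$ bound for convex problems by repeating runs, by rejecting steps that leave the initial level set, or by assuming monotonicity. Their Example 8 shows that the two recursions behind (5) cannot give better than $1/\rho$. It is an abstract random sequence rather than a run of the method. Theorem 6 shows that some safeguard is necessary, and Theorem 8 quantifies the cost of omitting it.

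The potential in Lemma 3(b) is a reweighting of theirs, which goes back to Lu & Xiao (2015). Salzo & Villa (2022) study stepsizes that guarantee descent in every iteration, as happens in our case (B).

**Heavy tails in stochastic approximation.** Equation (13) is the classical tail equation for random linear recursions (Kesten, 1973; Goldie, 1991). Gürbüzbalaban et al. (2021) and Hodgkinson & Mahoney (2021) use that theory to explain the heavy-tailed stationary laws of stochastic gradient descent. Durmus et al. (2021) show that linear stochastic approximation with a fixed stepsize can require polynomial dependence on the confidence level. Those stationary tails are sustained by noise that persists at the solution. Hydra has no such noise, and its tails come from slow recovery after a single burst.

**Matrix concentration.** Matrix Chernoff bounds (Tropp, 2012) and bounds for random matrix products (Huang et al., 2022) control operator norms and carry a dimension factor. Lemma 1 follows only the direction in which the method moves. This removes the dimension and lets us treat nonquadratic losses with nonsmooth regularizers.

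## 6 Extensions

For bounded $\beta$ we have determined $r^\star$ only up to an absolute factor. A natural guess is that it equals the root of (13) with $N=N_\lambda$. For $\lambda=1$ and $\beta=2$, that root lies between 4 and 4.5. In the window $\nu/3<\beta<\nu/2$, Theorem 6 still gives power laws, but we have not matched their exponent as a function of $\nu$. Our bounds concern synchronous Hydra with a constant stepsize. We have not treated its accelerated or asynchronous variants.

## A Proof of Lemma 2

For $z\ge5\lambda/4$ we have $I(z)/z=\log(z/\lambda)-1+\lambda/z\asymp\log(ez/\lambda)$. If $\Lambda\ge10$, then $\beta\ge4$ or $\lambda\le\beta/4$. In both cases, $t\ge3\beta/2$ implies $t-1\ge\max\{t/3,\,5\lambda/4\}$. Hence

$$I(t-1)\asymp t\log(et/\lambda)\qquad\text{for }t\ge3\beta/2. \tag{15}$$

In particular, $v_0:=I(3\beta/2-1)\asymp\Lambda$. Also $r^\circ\asymp\Lambda$: take $t=3\beta$ in (7) for the upper bound, and use $\log(t/\beta-1)\le t/\beta$ for the lower bound.

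The moment assumption gives $\mathbf Ee^{\theta y}\le\exp(\theta+\lambda(e^\theta-1))$ for $\theta\ge0$. By Chernoff's bound, the variable $V=I(y-1)$ satisfies $\mathbf P(V\ge v)\le e^{-v}$ for all $v\ge0$.

Put $\zeta=\Lambda^{-1/2}$. By (7), $\max\{1,y/\beta-1\}^{2\bar r}\le e^{(1-\zeta)V}$. So the expectation in the lemma is at most

$$\mathbf E\big[e^{(1-\zeta)V}\mathbf 1\{V\ge v_0\}\big]\le\int_{v_0}^\infty e^{-\zeta v}\,dv=\sqrt\Lambda\,e^{-v_0/\sqrt\Lambda}.$$

Since $v_0\asymp\bar r\asymp\Lambda$, all the claims hold once $\Lambda_0$ is large enough. ∎

## B Proof of Lemma 3

Let $x$ be the current iterate and $g=f'(x)$. Define $h^i$ as in Step 2 of Hydra for every $i$, whether or not it is sampled.

**1. Predicted decrease.** Put

$$b_i=R_i(x^i)-R_i(x^i+h^i)-g_ih^i,\qquad b=\sum_ib_i,\qquad u_i=\beta h^i(x^i-x_*^i)+\tfrac\beta2(h^i)^2.$$

Then $U_+=U+\sum_{i\in S}u_i$. Since $-g_i-\beta h^i\in\partial R_i(x^i+h^i)$, every $t$ satisfies

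$$b_i\ge R_i(x^i)-R_i(x^i+t)-g_it+\beta h^i(h^i-t).$$

Take first $t=0$. Then take $t=x_*^i-x^i$, sum over $i$ and use the convexity of $f$. This gives

$$b_i\ge\beta(h^i)^2,\qquad b\ge F+\sum_iu_i. \tag{16}$$

By Cauchy–Schwarz, $\sum_iu_i\ge-\sqrt{2Ub}$. Hence $F\le b+\sqrt{2Ub}$, which implies $b\ge F^2/(8U+8F)$.

We also have $b\ge\chi F$, by the following argument of Richtárik & Takáč (2016). The vector $h$ minimizes $f(x)+g^Th+\frac\beta2\|h\|^2+R(x+h)$, and the minimum is at least $L(x)-b$. By strong convexity, the value of this function at $\chi(x_*-x)$ is at most

$$L(x)-\chi F+\tfrac\chi2\big[(\beta-\mu_f)\chi-(\mu_f+\mu_R)(1-\chi)\big]\|x-x_*\|^2=L(x)-\chi F.$$

Together, the two bounds give $b\ge\gamma F$.

**2. Interference.** For a set $S$ put

$$W=\sum_{i\in S}b_i,\qquad y=\frac{\beta\|Ah^S\|^2}W,\qquad m=\max\{1,y/\beta-1\},$$

with $y=0$ if $W=0$. By (1) and the convexity of $R$, for $0\le\theta\le1$,

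$$0\le L(x+\theta h^S)-L^*\le F-\theta W\Big(1-\frac{\theta y}{2\beta}\Big). \tag{17}$$

This has three consequences:

$$W\le2F\max\{1,y/\beta\},\qquad b_i\le2F,\qquad\mathbf EW=pb\le2F. \tag{18}$$

For the first, take $\theta=\min\{1,\beta/y\}$. The second is the case $S=\{i\}$, where $y\le1$. For the third, take $\theta=1$ and use $\mathbf E\|Ah^S\|^2\le p\beta\|h\|^2\le\mathbf EW$.

By (16), $W\ge\beta\|h^S\|^2$. Lemma 1 therefore gives, for every integer $k\ge1$,

$$\mathbf E[Wy^k]\le\beta\,\mathbf E\frac{\|Ah^S\|^{2k}}{\|h^S\|^{2k-2}}\le\mathbf EW\cdot\mathbf E(1+N_\lambda)^k.$$

Let $\mathcal B$ be the event $y>2\beta(1-\kappa)$, and put $\Theta=\mathbf E[Wm^{2r}\mathbf 1_{\mathcal B}]/\mathbf EW$.

In case (A), apply Lemma 2 under the probability measure with density $W/\mathbf EW$. It gives $\Theta\le1/(100r)$.

In case (B), we have $\Theta=0$. Indeed, each node samples $\tau$ unit columns, so $\|Ah^S\|^2\le\sigma'(h^S)^TB^Qh^S\le\tau\sigma'\|h^S\|^2$. Also $\|Ah^S\|^2\le\sigma\|h^S\|^2$. Thus $y\le\nu\le2\beta(1-\kappa)$.

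**3. Gain and loss.** Let $\alpha=0$ for part (a), and $\alpha=\kappa/(500r^2)$ for part (b). Put

$$\Psi=F+\alpha U,\qquad\delta=\frac W\Psi,\qquad\bar\delta=\mathbf E\delta,\qquad X=1-\delta\Big(1-\frac y{2\beta}\Big),\qquad\xi=\frac\alpha\Psi\sum_{i\in S}u_i.$$

By (17), $X\ge0$ and $0\le(F_++\alpha U_+)/\Psi\le X+\xi$.

Let $\Gamma=1-\mathbf Ee^{-r\kappa\delta}$. By (8) and the independence of the draws,

$$\mathbf Ee^{-r\kappa\delta}\le\exp\Big(-p\sum_i\big(1-e^{-r\kappa b_i/\Psi}\big)\Big).$$

Using $1-e^{-t}\ge\frac12\min\{1,t\}$ twice, we get

$$\Gamma\ge\tfrac12\min\Big\{1,\ \tfrac p2\sum_i\min\{1,r\kappa b_i/\Psi\}\Big\}.$$

By (18), $\kappa b_i/\Psi\le1$ and $\kappa\bar\delta\le1$. It follows that

$$\Gamma\ge\frac p4\min\{1,r\kappa b/\Psi\},\qquad\Gamma\ge\frac{\kappa\bar\delta}4,\qquad r\bar\delta\,\Theta\le0.16\,\Gamma. \tag{19}$$

The last inequality follows from the second and Step 2.

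Outside $\mathcal B$ we have $X^r\le e^{-r\kappa\delta}$. So in all cases $(1-X^r)_+\ge1-e^{-r\kappa\delta}-r\kappa\delta\mathbf 1_{\mathcal B}$, and

$$\mathbf E(1-X^r)_+\ge\Gamma-r\kappa\bar\delta\,\Theta\ge0.96\,\Gamma. \tag{20}$$

If $y\le2\beta$, then $X\le1$. If $y>2\beta$, then $X=1+\theta(m^2-1)$ with $\theta=\beta\delta/(2y)$, and $\theta\le\min\{1,\delta/4\}$ by (18). Hence $X\le m^2$ always, and convexity gives

$$(X^q-1)_+\le\tfrac14\,\delta\,m^{2q}\,\mathbf 1_{\mathcal B}\qquad\text{for every }q\ge1. \tag{21}$$

**4. Part (a).** By (19)–(21),

$$\mathbf EX^r\le1-0.96\,\Gamma+\tfrac14\bar\delta\,\Theta\le1-\Gamma/2.$$

Now use $\xi=0$, the first bound in (19), and $b\ge\gamma F$.

**5. Part (b).** By (16), $\mathbf E\xi\le\alpha\bar\delta$ and $|\sum_{i\in S}u_i|\le\sqrt{2UW}+W/2$. Since $\alpha U\le\Psi$, we get $|\xi|\le\sqrt{2\alpha\delta}+\alpha\delta/2$. By (18), $\delta\le4m$, and so

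$$\xi^2\le5m\alpha\delta\le20\alpha m^2,\qquad r|\xi|\le m/10.$$

Taylor's formula now gives

$$\begin{aligned}(X+\xi)^r&\le X^r+rX^{r-1}\xi+\tfrac12r^2\xi^2(m^2+|\xi|)^{r-2}\\&\le X^r+r\xi+\tfrac m{10}|X^{r-1}-1|+3r^2\alpha\delta m^{2r}.\end{aligned}$$

If $X<1$, then $m=1$ and $|X^{r-1}-1|\le1-X^r$. If $X>1$, apply (21) with $q=r$ and with $q=r-1$. In all cases,

$$(X+\xi)^r\le1+r\xi-0.9\,(1-X^r)_++0.3\,\delta m^{2r}\mathbf 1_{\mathcal B}+3r^2\alpha\delta m^{2r}.$$

Finally, $\mathbf E[\delta m^{2r}]\le(1+\Theta)\bar\delta$, and $4r^2\alpha\bar\delta=\kappa\bar\delta/125$. Taking expectations and using (19) and (20),

$$\mathbf E(X+\xi)^r\le1-0.86\,\Gamma+0.05\,\Gamma+4r^2\alpha\bar\delta\le1-0.7\,\Gamma\le1.\qquad∎$$

## C Proof of Lemma 5

The coordinates outside $\mathcal C$ remain zero. Write $z=\sum_{i\in\mathcal C}x^i$. Without regularization, every sampled coordinate of $\mathcal C$ moves by $-z/\beta$, and $z$ is multiplied by $1-N/\beta$. With either regularizer,

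$$|h^i+z/\beta|\le2\eta(1+\|x\|_1)\qquad\text{for }i\in\mathcal C. \tag{22}$$

**1. An amplifying block.** Let $\Pi_j$ be the product of $|1-N/\beta|$ over $j$ consecutive iterations. We claim that some $j$ and some $a>1$ satisfy

$$\mathbf P(\Pi_j>a)\ge a^{-2r}.$$

Otherwise, since $\Pi_j\le\sigma^j$, integrating the tail would give $\mathbf E\Pi_j^{2r}\le1+2rj\log\sigma$ for all $j$. But this moment grows exponentially in $j$, because $r>r_+$.

Fix such $j$ and $a$. As $\Pi_j$ takes finitely many values, there is $\zeta\in(0,1]$ such that $\Pi_j>a$ implies $\Pi_j\ge a+\zeta$.

**2. Repeating the block.** Run $j$ iterations from a point $x$, once with and once without regularization, using the same samples. An unregularized step is one of finitely many linear maps. So by (22) there is a constant $C_1$ such that, in the $\ell_1$ norm, the two results differ by at most $C_1\eta(1+\|x\|_1)$, and the unregularized run moves by at most $C_1|z|$.

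Let $C_2=\max\{1,(C_1+1)/(a-1)\}$ and

$$\mathcal K=\{x:\ |z|\ge1,\ \|x\|_1\le C_2|z|\}.$$

This set contains $x_0$. Choose $\eta_0$ so that $C_1\eta_0(1+C_2)\le\zeta$. If $x\in\mathcal K$ and $\Pi_j>a$, then the regularized result $x'$ satisfies

$$|z'|\ge a|z|,\qquad\|x'\|_1\le(C_2+C_1+1)|z|\le C_2|z'|.$$

In particular, $x'\in\mathcal K$. Disjoint blocks use independent samples. So at time $k_0=j\lceil\log_a(4\beta H)\rceil$ we have $x_{k_0}\in\mathcal K$ and $|z_{k_0}|\ge4\beta H$, with probability at least $(4a\beta H)^{-2r}$.

**3. Separating two coordinates.** If $|\Delta_{k_0}|\ge|z_{k_0}|/(4\beta)$, set $k_1=k_0$. Otherwise set $k_1=k_0+1$.

Since $\sigma\ge\nu>2\beta\ge2p\sigma$, we have $p<1/2$. So the event $\{1\in S,\ 2\notin S\}$ has a fixed positive probability, and on this event $\Delta$ changes by $h^1$. For small $\eta_0$, (22) gives $|h^1|\ge|z|/(2\beta)$ throughout $\mathcal K$.

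In either case, given the event of Step 2, we obtain $|\Delta_{k_1}|\ge|z_{k_0}|/(4\beta)\ge H$ with probability at least $1/C$. By (22), we also have $\|x_{k_1}\|_1\le C|z_{k_0}|$. ∎

## D Proof of Lemma 7

By (13), every integer $q$ with $2\beta<q\le\nu$ satisfies

$$r_+\le\frac{\log(1/\mathbf P(N\ge q))}{2\log(q/\beta-1)}. \tag{23}$$

**(a)** Take $q=\lceil3\beta\rceil\le\min\{\nu,4\beta\}$. The variable $N$ is a sum of $\sigma'$ independent copies of a hypergeometric variable $N'$. Let $n_0\le n_1$ be the numbers $\tau$ and $\sigma/\sigma'$ in increasing order, so that $\nu=\sigma'n_0$ and $\lambda/\nu=n_1/s$. For $0\le j\le n_0$,

$$\mathbf E\binom{N'}j=\binom{n_0}j\prod_{i=0}^{j-1}\frac{n_1-i}{s-i}\ge\binom{n_0}j\Big(\frac\lambda{e\nu}\Big)^j.$$

Here we used that the geometric mean of the numerators is at least $(n_1!)^{1/n_1}\ge n_1/e$. Vandermonde's identity gives

$$\mathbf E\binom Nq\ge\binom\nu q\Big(\frac\lambda{e\nu}\Big)^q\ge\Big(\frac\lambda{eq}\Big)^q.$$

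By (8), $\mathbf E\binom Nq^2\le\mathbf E4^N\le e^{3\lambda}\le e^q$. Cauchy–Schwarz now yields $\mathbf P(N\ge q)\ge(\lambda/(eq))^{2q}e^{-q}$, and (23) gives $r_+\le C\Lambda$.

**(b)** Here $N$ is binomial and converges in law to $N_\lambda$. Fix $t>2\beta$ and let $q=\lceil t\rceil$. Since $q!\le e\sqrt q\,(q/e)^q$,

$$\log\frac1{\mathbf P(N_\lambda\ge q)}\le I(q)+\log(e\sqrt q)\le I(t-1)+2\log\frac q\lambda+\log(e\sqrt q).$$

By (15), the right side is $(1+o(1))\,I(t-1)$ as $\beta\to\infty$, uniformly in $t$ and $\lambda$. Insert this into (23), let $s\to\infty$, and take the infimum over $t$. ∎
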